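# Low-Order Overlap: Safe Policy Learning from Deterministic Rules at the Rate of a Randomized Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data generated by a deterministic decision rule violate overlap for every individual. Safe policy learning fills the gap with an outcome model, but existing theory does not say which rules leave enough information for this to succeed. We answer this question for monotone rules and outcome models with arbitrary interactions of order at most $k$. With independent covariates, the outcome under an action can be extrapolated to exactly those individuals for whom every set of $k$ features is compatible with that action. If the action has probability at least $\eta$ given each such set, extrapolation inflates squared error by at most $\eta^{-(k+1)}$, and by at most $\eta^{-1}$ for balanced binary covariates, up to logarithmic factors. Both exponents are optimal, and neither bound depends on the number of covariates. We also give dimension-free bounds for weakly dependent covariates and, under a stronger condition, for arbitrary rules. When the covariate distribution is known, these results yield a policy that is safe with a prescribed probability and learns at the root-$n$ rate, without randomization or smoothness. The main tool is a Markov–Bernstein inequality for low-degree functions on monotone sets.

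## 1 Introduction

Courts, hospitals and benefit agencies often assign actions by adding up points and comparing the total with a threshold. Such a rule is easy to audit but hard to improve. Each type of individual receives only one action, so the inverse probability weights of standard policy learning do not exist.

Ben-Michael, Greiner, Imai and Jiang (2021) address this problem by restricting the outcome model and maximizing the worst-case value. Their policy is approximately safe, and its gap to the oracle is bounded by the width of a set of plausible models. They compute this width numerically for a pre-trial risk assessment and find that some of its rules are informative while others are not (Section 2). They suggest that rules with several inputs, each compatible with more than one action, should be the favorable case. This raises a basic question. Which deterministic rules can be learned from, and how much information is lost relative to an experiment?

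We show that a monotone rule is governed by one checkable quantity, the smallest probability of the action given any $k$ covariates, where $k$ is the order of interactions in the outcome model. We call it the *overlap of order $k$* (Section 3). It can be bounded away from zero even though ordinary overlap fails everywhere.

Our main theorem states that this quantity determines where the outcome is identified and controls the cost of extrapolating there (Section 4). The constants are free of the dimension, and the components of the model may be arbitrary bounded functions. For balanced binary covariates, every monotone rule with overlap $\eta$ of order $k$ is as informative, up to logarithms, as an experiment that assigns the action with probability $\eta$. We use this to construct a safe policy and to determine the minimax regret of each such rule, as a function of $n$ and $\eta$, up to logarithms.

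The results rely on the restriction on interactions, and the sharpest of them assume independent covariates. We discuss these limitations in Section 5. All proofs are in the Appendix.

## 2 Point-Score Risk Assessments

The instrument studied by Ben-Michael et al. (2021) flags an arrestee for risk of violence when a weighted sum of risk factors reaches 4. This rule is monotone, since adding a risk factor never removes the flag.

They find that an additive effect model is identified under this rule. Their explanation is that each value of each factor occurs both with and without the flag. A model with pairwise interactions is not identified, because some pairs force the flag. For example, a violent current offense and three prior violent convictions contribute two points each.

For a general rule, checking one or two factors at a time is not enough. Suppose that an action is assigned when the score equals one particular value. Each factor can then take either value, yet the score itself is an additive function that is constant on all cases receiving the action. Even when a model is identified, the design could be nearly singular in a direction involving many factors. We will show that neither problem arises for monotone rules with independent inputs.

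## 3 Policy Learning without Overlap

### 3.1 Notation and setup

We observe $n$ independent copies of $(X,A,Y)$. The covariates $X=(X_1,\dots,X_p)$ lie in a product $\mathcal X$ of Borel subsets of $\mathbb R$. A known baseline policy assigns the action $A=\tilde\pi(X)\in\{0,\dots,K-1\}$, and $Y=Y(A)$, where the potential outcomes lie in $[0,1]$. Write $\pi(x,a)=\mathbf 1\{\pi(x)=a\}$ and $m(a,x)=\mathbb E[Y(a)\mid X=x]$. Given utility gains $u(a)\in[0,\bar u]$ and costs $c(a)$, the value of a policy is
$$
V(\pi)=\mathbb E\Big[\sum_a\pi(X,a)\{u(a)m(a,X)+c(a)\}\Big].
$$

Let $\mathcal F_k$ be the space of functions $g(x)=\sum_{|S|\le k}g_S(x_S)$, where each $g_S$ is bounded and measurable. We assume that $m(a,\cdot)\in\mathcal F_k$ for every action. Thus $k=1$ gives additive models and $k=2$ allows pairwise interactions.

Fix an action $a$ and let $f(x)=P(A=a\mid X=x)$. We call $f$ *monotone* if it is nondecreasing in every coordinate, possibly after reversing the order of some coordinates. Both actions of a threshold on a point score have this property. Although $f$ is an indicator in our setting, Section 4.1 allows any $f$ with values in $[0,1]$.

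The **overlap of order $k$** at $x$ is
$$
e_k(x)=\min_{|S|\le k}P(A=a\mid X_S=x_S),\qquad\text{and we set}\quad G_\eta=\{x:e_k(x)\ge\eta\}.
$$
For independent covariates we use the version $\mathbb E f(x_S,X_{-S})$ of the conditional probability. The set $G_\eta$ is a low-order analog of the trimmed population of Crump et al. (2009). It can contain individuals who never receive the action.

### 3.2 Extrapolation under structural assumptions

If $g$ is the difference between two candidate models, the data measure $\mathbb E[g^2f]$, whereas evaluating a new policy requires control of $\mathbb E[g^2]$. The cost of extrapolation is therefore
$$
\Lambda_k=\sup_{g\in\mathcal F_k,\ \mathbb Eg^2>0}\frac{\mathbb E[g^2]}{\mathbb E[g^2f]}.
$$
An experiment with $f\equiv\eta$ has $\Lambda_k=1/\eta$. Standard policy learning bounds this ratio by assuming $f\ge\eta$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). That assumption is restrictive in high dimensions even for stochastic rules (D'Amour et al., 2021). Smoothness restrictions give bounds without it, but generally leave the value partially identified (Zhang et al., 2022; Khan et al., 2023).

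Two lines of work are closest to ours. Dong and Ma (2022) show that additive models transfer between distributions with overlapping marginals. They require an additional spectral condition on a discrete or pairwise Gaussian source distribution, and their Gaussian bound grows with the dimension. We derive the needed conditioning from the monotonicity of the rule.

Kalavasis et al. (2024) use the Carbery–Wright inequality to extrapolate polynomials under log-concave distributions, and Cai et al. (2025) use polynomial extrapolation in regression discontinuity designs. On the Boolean cube, the inequality of Kalavasis et al. requires every coordinate to have small influence on the unknown error $g$. We need neither polynomial components nor a condition on influences.

## 4 Safe Policy Learning under Low-Order Overlap

### 4.1 Extrapolating from a monotone rule

We call the covariates *balanced binary* if $X\in\{0,1\}^p$ and $P(X_i=1)\in[b,1-b]$ for a fixed $b>0$.

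**Theorem 1 (Extrapolation inequality).** *Let the covariates be independent and let $f$ be monotone. For all $\eta\in(0,1]$, $\delta\in(0,1/8]$ and $g\in\mathcal F_k$,*
$$
\eta^{r}\,\mathbb E[g^2\mathbf 1_{G_\eta}]\ \le\ C\log^C(1/\delta)\,\mathbb E[g^2f]+\delta\,\mathbb E[g^2],
$$
*where $r=k+1$ and $C$ depends only on $k$. For balanced binary covariates, the inequality holds with $r=1$ and $C$ depending only on $k$ and $b$.*

The theorem applies to every monotone rule, whatever its overlap. Suppose that an estimate $\hat m\in\mathcal F_k$ with values in $[0,1]$ has error $\mathbb E[(\hat m-m(a,\cdot))^2f]\le\epsilon^2\le1/8$ on the observed cases. Taking $\delta=\epsilon^2$ shows that its squared error on $G_\eta$ is at most $C\eta^{-r}\epsilon^2\log^C(1/\epsilon)$.

The proof uses the fact that raising covariates never leaves the region that receives the action. We show that a low-order function that is small on such a region also has small differences inside it, summed over all $p$ coordinates (Appendix Theorem A.1). Taking a difference lowers the order of the function by one, and fixing the corresponding coordinate uses up one order of overlap. This permits an induction on $k$.

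**Corollary 1 (Identification and its cost).** *In the setting of Theorem 1:*

*(a) If $g\in\mathcal F_k$ and $\mathbb E[g^2f]=0$, then $g=0$ almost everywhere on $\{e_k>0\}$. Conversely, some such $g$ is positive everywhere on $\{e_k=0\}$.*

*(b) If $\eta=\operatorname{ess\,inf}e_k(X)>0$, then*
$$
\eta^{-1}\ \le\ \Lambda_k\ \le\ C\eta^{-r}\log^C(e/\eta).
$$

Part (a) shows that small sets of factors that rule out the action, as in Section 2, are the only obstacle to identification. For balanced binary covariates, part (b) determines $\Lambda_k$ up to logarithms for each individual rule. The next result shows that the exponents cannot be lowered and the assumptions cannot simply be dropped.

**Proposition 1 (Sharpness).** *Fix $k\ge1$ and let $\eta=\inf_xe_k(x)$.*

*(a) For each $\eta\le1/2$, there are independent covariates and a monotone rule with $\Lambda_k\ge(2\eta)^{-(k+1)}$.*

*(b) For independent fair bits, there are monotone rules with $\eta\to0$ and $\Lambda_k\ge c_k\,\eta^{-1}\log^{2k}(1/\eta)$, where $c_k>0$.*

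*(c) For independent fair bits, there is a non-monotone rule with $\eta>0$ and $\Lambda_k=\infty$.*

*(d) For dependent bits, there are monotone rules with $\eta$ bounded away from zero and $\Lambda_k\to\infty$.*

### 4.2 Dependent covariates and intermediate actions

By a change of measure, Theorem 1 extends to covariates whose density relative to a product measure is bounded above and below. This is the usual condition for interaction models (Stone, 1994), but the density bounds may deteriorate with $p$. The following local conditions avoid that problem.

**Assumption 1 (Weak dependence).** $X$ has a positive density with respect to a product of probability measures $Q_i$. For all values of the conditioning variables:

1. The conditional density of $X_i$ given $X_{-i}$ lies in $[1/\kappa,\kappa]$.
2. The coordinates can be split into $\chi$ groups, such that those in each group are independent given all coordinates outside it.
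3. The law of $X$, and its conditional laws given up to $k$ coordinates, satisfy $\operatorname{Var}v\le\rho\sum_i\mathbb E\operatorname{Var}(v\mid X_{-i})$ for all bounded $v$.

Independent covariates satisfy this with $\kappa=\chi=\rho=1$. Finite-state Markov random fields of bounded degree with bounded potentials satisfy it under Dobrushin's condition (Wu, 2006).

We also want to cover the intermediate levels of a risk score, whose regions $R=\{x:\tilde\pi(x)=a\}$ are not monotone. Define the **box overlap**
$$
\beta_k(R)=\inf_{|S|\le k}\ \inf_{s,t\in\mathcal X}\ P\Big\{(y_S,X_{-S})\in R\text{ for every }y_S\in\prod_{i\in S}\{s_i,t_i\}\Big\}.
$$
For monotone $R$, only the lowest corner of the box matters, and $\beta_k(R)$ is within a factor $\kappa^{2k}$ of $\inf_xe_k(x)$. For $k=1$ and binary covariates, this resembles the fatness condition for truncated product distributions (Fotakis et al., 2020; see also Chauhan and Panageas, 2026).

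**Theorem 2 (General rules and dependent covariates).** *Under Assumption 1, let $f=\mathbf 1_R$ and $\beta=\beta_k(R)>0$. Then $\Lambda_k\le C\beta^{-C}$. If $f$ is monotone, then $\Lambda_k\le C\beta^{-(k+1)}\log^C(e/\beta)$. The constant $C$ depends only on $k,\kappa,\chi$ and $\rho$.*

As an example, take independent covariates in $[0,1]$ and a score $\sum_i\theta_iX_i$, shifted and scaled to have mean zero and variance one. Suppose that an action is assigned whenever the score lies in a fixed interval of positive length. Changing $k$ covariates moves the score by at most $k\max_i|\theta_i|$. Once $\max_i|\theta_i|$ is below a constant, the Berry–Esseen theorem applied to the middle third of the interval bounds $\beta$ from below. Hence a point score with many small weights has bounded $\Lambda_k$ at each such level, however many inputs it has.

### 4.3 The empirical safe policy

We now treat the covariate distribution as known. It plays the role that the propensity score plays in an experiment. Choose sets $T_a\supseteq\{\tilde\pi=a\}$ and a number $\Lambda\ge1$ such that
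$$
\mathbb E[g^2\mathbf 1_{T_a}]\le\Lambda\,\mathbb E[g^2\tilde\pi(X,a)]+n^{-1}\mathbb E[g^2]\qquad\text{for all }g\in\mathcal F_k\text{ and all }a.\tag{1}
$$
For a monotone action and independent covariates, Theorem 1 with $\delta=\eta^r/(8n)$ permits $T_a=G_\eta\cup\{\tilde\pi=a\}$ and $\Lambda=C\eta^{-r}\log^C(en/\eta)$, for any $\eta$. Corollary 1(b) and Theorem 2 permit $T_a=\mathcal X$. Eqn (1) does not involve outcomes. With finitely many covariate values, the smallest valid $\Lambda$ can be computed directly, so the constants in our theorems need not be known.

Imputing zero outside $T_a$ gives a lower bound on the value,
$$
V_T(\pi)=\mathbb E\Big[\sum_a\pi(X,a)\{u(a)m(a,X)\mathbf 1_{T_a}(X)+c(a)\}\Big],
$$
which is exact at $\tilde\pi$. By duality, Eqn (1) provides weights on the observed cases that estimate $V_T(\pi)$ with small bias and variance. This duality is familiar from balancing weights (Hirshberg and Wager, 2021; Bruns-Smith and Feller, 2022). Our results supply the bound on the size of the weights.

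Let $\Pi$ be a policy class containing $\tilde\pi$, such that $\{\pi(\cdot,a):\pi\in\Pi\}$ has VC dimension at most $d$ for each $a$, where $d\ge1$. Appendix B.6 uses the weights to construct $\hat V$ satisfying, with probability at least $1-\alpha$,
$$
\sup_{\pi\in\Pi}|\hat V(\pi)-V_T(\pi)|\le\Delta_n:=C_0\,\bar uK\sqrt{\frac{\Lambda\{d+\log(K/\alpha)\}}{n}},\tag{2}
$$
where $C_0$ is universal. Choose $\pi'\in\Pi$ with $\hat V(\pi')\ge\sup_\Pi\hat V-\Delta_n$. We set $\hat\pi=\pi'$ if $\hat V(\pi')-\hat V(\tilde\pi)>2\Delta_n$, and $\hat\pi=\tilde\pi$ otherwise.

### 4.4 Finite sample statistical properties

**Theorem 3 (Safety and optimality gap).** *Suppose that Eqn (1) holds. With probability at least $1-\alpha$, we have $V(\hat\pi)\ge V(\tilde\pi)$ and*
$$
V(\pi)-V(\hat\pi)\le\bar u\,P\big(X\notin T_{\pi(X)}\big)+5\Delta_n\qquad\text{for every }\pi\in\Pi.
$$

The safety statement has no error term. With the sets from Theorem 1, the first term of the gap counts only individuals who are moved to an action that is rare given some $k$ of their features. It vanishes when $T_a=\mathcal X$. The second term has the $\sqrt{d/n}$ rate of a randomized experiment (Kitagawa and Tetenov, 2018). The number of covariates enters only through the policy class, and the outcome model is never estimated.

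**Theorem 4 (Minimax regret of a monotone rule).** *Let the covariates be independent and balanced binary, with $K=2$, $u\equiv1$ and $c\equiv0$. Let $\tilde\pi$ be any monotone rule, and let $\eta$ be the minimum of $e_k(x)$ over $x$ and both actions. Suppose that $\Pi$ also contains the two constant policies. Then*
$$
C^{-1}\min\Big\{1,\frac1{\sqrt{n\eta}}\Big\}\ \le\ \inf_{\hat\pi}\sup\ \mathbb E\Big[\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big]\ \le\ C\sqrt{\frac d{n\eta}}\,\log^C\frac{en}\eta .
$$
*The supremum is over outcome distributions with $m(a,\cdot)\in\mathcal F_k$, and $C$ depends only on $k$ and $b$. The upper bound is attained by a policy that is safe with probability at least $1-1/(2n)$.*

For a policy class of fixed complexity, the effective sample size of a monotone rule is thus $n\eta$, up to logarithms. When $\eta=0$, no procedure is uniformly consistent.

## 5 Discussion

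If interactions have order at most $k$ and the rule is monotone, overlap needs to be checked only $k$ covariates at a time. This check requires no outcome data and can be made before deployment. It also suggests a design principle. An agency that wants to be able to improve its point score should not let a few factors nearly determine the recommendation.

Several limitations remain. The restriction on interactions cannot be verified for actions that are never observed, and safety depends on it. The constants and logarithmic exponents in our proofs grow quickly with $k$, and we have not found the best power of the logarithm. Under Assumption 1 we treat only extrapolation to the whole population. Finally, Theorem 3 assumes a known covariate distribution and does not address computation. The regression guarantee that follows Theorem 1 does not require knowing that distribution.

## Appendix A. Additional theoretical results

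Here and in Appendices B.1–B.2, $X\in\{0,1\}^p$ has independent coordinates with means $\mu_i\in[b,1-b]$. Then $\mathcal F_k$ consists of the polynomials of degree at most $k$. "Increasing" means nondecreasing in each coordinate. Let $x^{S\to j}$ be $x$ with the coordinates in $S$ set to $j$, and define
$$
D_ig(x)=g(x^{i\to1})-g(x^{i\to0}),\quad D_S=\prod_{i\in S}D_i,\quad f_S(x)=f(x^{S\to0}),\quad \mathcal E_f(g)=\sum_i\mathbb E[(D_ig)^2f_i].
$$
When $f$ is the indicator of an increasing set, $\mathcal E_f$ sums over the edges that lie inside the set.

Fix $L\ge2$. The letter $C$ denotes constants that depend only on $k$ and $b$ and may change from line to line. We write
$$
U\lesssim W\ \text{ for }\ U\le CL^CW,\qquad\varepsilon(g)=e^{-L/2}\,\mathbb Eg^2,\qquad\bar f=\mathbb Ef.
$$

**Theorem A.1 (Markov–Bernstein and Poincaré inequalities on monotone sets).** *For increasing $f:\{0,1\}^p\to[0,1]$ and $g\in\mathcal F_k$,*
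$$
\mathcal E_f(g)\lesssim\mathbb E[g^2f]+\varepsilon(g),\tag{A.1}
$$
$$
\min_{z\in\mathbb R}\mathbb E[(g-z)^2f]\lesssim\mathcal E_f(g)+\varepsilon(g).\tag{A.2}
$$

Fei and Ferreira Pinto (2025) prove a Poincaré inequality for all functions on an increasing subset of the uniform cube, with constant of order $1/\bar f$. Eqn (A.2) has a polylogarithmic constant for low-degree functions, up to the error $\varepsilon(g)$. Eqn (A.1) runs in the opposite direction. For Markov–Bernstein inequalities under unrestricted product measures, see Kosov (2026). Without monotonicity we have a weaker version.

**Proposition A.1 (Arbitrary sets).** *Let all $\mu_i=1/2$, let $R\subseteq\{0,1\}^p$, and put $R_i=\{x:x^{i\to0},x^{i\to1}\in R\}$. For $g\in\mathcal F_k$ and $\delta\in(0,1)$,*
$$
\sum_i\mathbb E[(D_ig)^2\mathbf 1_{R_i}]\le C\delta^{-5}\,\mathbb E[g^2\mathbf 1_R]+\delta\,\mathbb Eg^2.
$$

## Appendix B. Proofs

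### B.1 Preliminary lemmas

We use Fourier expansions, hypercontractivity and random restrictions, as presented in O'Donnell (2014). Write $g=\sum_{|S|\le k}\hat g(S)\psi_S$ in the orthonormal basis $\psi_S=\prod_{i\in S}(x_i-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$. Parseval's identity gives
$$
\operatorname{Var}g\le\sum_i\mathbb E(D_ig)^2\le C\operatorname{Var}g.\tag{B.1}
$$
Hypercontractivity gives $\|g\|_{2q}^2\le(2q/b)^k\,\mathbb Eg^2$ for $q\ge1$ (O'Donnell, 2014, Theorem 10.21). Let $0\le w\le1$. Hölder's inequality, with $q=L$ and $q=2$ respectively, yields
$$
\mathbb E[g^2w]\le\mathbb E[g^2w^{1-1/L}]\lesssim\mathbb Ew\cdot\mathbb Eg^2\quad\text{if }\mathbb Ew\ge e^{-L},\tag{B.2}
$$
$$
\mathbb E[g^2w]\le C\varepsilon(g)\quad\text{if }\mathbb Ew<e^{-L}.\tag{B.3}
$$

For a set $B$ of coordinates, split $g=\ell_B+h_B$, where $h_B=\sum_{|S\cap B|\ge2}\hat g(S)\psi_S$. Then $\ell_B$ is affine in $X_B$. Its slopes $\theta_i=D_i\ell_B$, for $i\in B$, belong to $\mathcal F_{k-1}$ and depend only on $X_{-B}$. Put $W_B=\sum_{i\in B}\mathbb E\theta_i^2$, which is within constant factors of $\sum_{|S\cap B|=1}\hat g(S)^2$. If $B$ includes each coordinate independently with probability $t\le1/2$, then
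$$
C^{-1}t\operatorname{Var}g\le\mathbb E_BW_B\le Ct\operatorname{Var}g,\qquad\mathbb E_B\mathbb Eh_B^2\le k^2t^2\operatorname{Var}g.\tag{B.4}
$$

**Lemma B.1 (Affine functions).** *Let $f$ be increasing with values in $[0,1]$, and let $\ell$ be affine with slope vector $\theta$. Then*
$$
\sum_i\theta_i^2\,\mathbb Ef_i\le C\big(L\,\|\theta\|_2^2\,\bar f^{\,1-1/L}\,\mathbb E[\ell^2f]\big)^{1/2}.
$$

*Proof.* Normalize $\|\theta\|_2=1$. Put $s=L^{-1/2}$ and $v_i=\max(\theta_i,0)$. Obtain $Z\ge X$ by changing each zero coordinate $i$ to one, independently with probability $sv_i$. The density of $Z$ relative to the law of $X$ is
$$
\lambda(x)=\prod_i\{1+sv_i(x_i-\mu_i)/\mu_i\}.
$$
Since $f(X)\le f(Z)$,
$$
s\sum_iv_i^2(1-\mu_i)\mathbb Ef_i=\mathbb E[f(X)\{\ell(Z)-\ell(X)\}]\le\mathbb E[f|\ell|(\lambda+1)].
$$
The bound $1+y\le e^y$ and Hoeffding's lemma give $\mathbb E\lambda^{2L}\le e^{L/(2b^2)}$. By Hölder's inequality, $\mathbb E[f(\lambda+1)^2]\le C\bar f^{\,1-1/L}$. Now apply Cauchy–Schwarz to the right side of the display. Repeat the argument for $-\ell$ and add the two bounds. ∎

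Call $f$ *$k$-regular* if $\mathbb Ef_S\ge\bar f/2$ for all $|S|\le k$. If an increasing $f$ is $k$-regular with $k\ge1$, then each $f_i$ is $(k-1)$-regular and has mean in $[\bar f/2,\bar f]$.

**Lemma B.2 (Regular rules).** *Let $f$ be increasing and $k$-regular, with values in $[0,1]$ and $\bar f\ge e^{-L}$. Then $\bar f\,\mathbb Eg^2\lesssim\mathbb E[g^2f]$ for all $g\in\mathcal F_k$.*

*Proof.* We induct on $k$, the case $k=0$ being trivial. Fix $B$. The induction hypothesis, applied to $(\theta_i,f_i)$ with $L+1$ in place of $L$, gives
$$
\bar fW_B\lesssim\sum_{i\in B}\mathbb E[\theta_i^2f_i].
$$
Apply Lemma B.1 to $\ell_B$ conditionally on $X_{-B}$. Then use Cauchy–Schwarz, followed by Eqn (B.2) with $w=\mathbb E[f\mid X_{-B}]$:
$$
\sum_{i\in B}\mathbb E[\theta_i^2f_i]\lesssim\Big(\sum_{i\in B}\mathbb E[\theta_i^2w^{1-1/L}]\Big)^{1/2}\mathbb E[\ell_B^2f]^{1/2}\lesssim(\bar fW_B)^{1/2}\,\mathbb E[\ell_B^2f]^{1/2}.
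$$
Combining the two displays and using Eqn (B.2) again,
$$
\bar fW_B\lesssim\mathbb E[\ell_B^2f]\lesssim\mathbb E[g^2f]+\bar f\,\mathbb Eh_B^2.
$$
Average over $B$ using Eqn (B.4). For some $M=CL^C\ge1$ that does not depend on $t$,
$$
t\bar f\operatorname{Var}g\le M\big(\mathbb E[g^2f]+t^2\bar f\operatorname{Var}g\big).
$$
Taking $t=1/(2M)$ gives $\bar f\operatorname{Var}g\lesssim\mathbb E[g^2f]$. Finally,
$$
\bar f(\mathbb Eg)^2\le2\mathbb E[g^2f]+2\mathbb E[(g-\mathbb Eg)^2f]\lesssim\mathbb E[g^2f]+\bar f\operatorname{Var}g.\qquad∎
$$

**Lemma B.3 (Raising a few coordinates).** *Let $f\ge0$ be increasing, $v\in\mathcal F_k$ and $|H|\le CL$. Put $v^H(x)=v(x^{H\to1})$. Then:*

*(i) $\mathbb E[(D_iv)^2f_i]\le C\,\mathbb E[v^2f]$ for every $i$;*

*(ii) $\mathbb E[(v^H-v)^2f]\lesssim\sum_{j\in H}\mathbb E[(D_jv)^2f_j]$;*

*(iii) $\mathbb E[(v^H)^2f]\lesssim\mathbb E[v^2f]$.*

*Proof.* By monotonicity, $(D_iv)^2f_i\le2(v^2f)(x^{i\to0})+2(v^2f)(x^{i\to1})$. Fixing one coordinate increases the mean of a nonnegative function by a factor of at most $1/b$. This proves (i).

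For (ii), expand the multilinear polynomial $v$ around $x$:
$$
v^H(x)-v(x)=\sum_{S\subseteq H,\ 1\le|S|\le k}\mathbf 1\{x_S=0\}D_Sv(x).
$$
There are at most $(|H|+1)^k$ terms, and $f\,\mathbf 1\{x_S=0\}\le f_S$. By Cauchy–Schwarz, the left side of (ii) is $\lesssim\sum_S\mathbb E[(D_Sv)^2f_S]$. Repeated use of (i) bounds each summand by $C\,\mathbb E[(D_jv)^2f_j]$ for any $j\in S$. Part (iii) follows from (i) and (ii). ∎

The next lemma adapts the entropy proof of Chang's inequality (Impagliazzo et al., 2014).

**Lemma B.4 (Few irregular coordinates).** *If $0\le f\le1$ and $\bar f\ge e^{-L}$, there is a set $H$ with $|H|\le CL$ such that $\mathbb E[f\mid X_{-H}]$ is $k$-regular.*

*Proof.* Take a maximal disjoint family $S_1,\dots,S_N$ of sets with $|S|\le k$ and $\mathbb Ef_S<\bar f/2$. Let $H$ be their union. Maximality gives the required regularity.

Define $d\nu=(f/\bar f)\,dP$, so that $\mathrm{KL}(\nu\|P)\le L$. For each $j$,
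$$
P(X_{S_j}=0)-\nu(X_{S_j}=0)\ge b^k/2.
$$
By Pinsker's inequality, the marginals on $S_j$ have relative entropy at least $b^{2k}/2$. Relative entropy with respect to a product measure is superadditive over disjoint blocks. Hence $N\le2L/b^{2k}$. ∎

### B.2 Proofs of Theorem A.1 and Proposition A.1

*Proof of Theorem A.1.* The case $k=0$ is trivial. If $\bar f<e^{-L}$, both claims follow from Eqns (B.1) and (B.3), because $f_i\le f$.

Otherwise, take $H$ from Lemma B.4, and put $F=\mathbb E[f\mid X_{-H}]$ and $v=g^H$. The function $v$ depends only on $X_{-H}$, and $D_iv=(D_ig)^H$ for $i\notin H$.

We prove Eqn (A.1) by induction on $k$. By Lemma B.3(i), the coordinates in $H$ contribute $\lesssim\mathbb E[g^2f]$ to $\mathcal E_f(g)$. For the others, apply Lemma B.3(ii) to $(D_ig,f_i)$ and sum over $i$:
$$
\sum_{i\notin H}\mathbb E[(D_ig)^2f_i]\lesssim\sum_{i\notin H}\mathbb E[(D_iv)^2f]+\sum_{j\in H}\mathcal E_{f_j}(D_jg).
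$$
By Eqns (B.1)–(B.2), Lemma B.2 and Lemma B.3(iii), in that order, the first sum on the right is
$$
\lesssim\bar f\operatorname{Var}v\lesssim\mathbb E[v^2F]=\mathbb E[v^2f]\lesssim\mathbb E[g^2f].
$$
Since $D_jg\in\mathcal F_{k-1}$, the induction hypothesis and Lemma B.3(i) give
$$
\mathcal E_{f_j}(D_jg)\lesssim\mathbb E[(D_jg)^2f_j]+\varepsilon(D_jg)\lesssim\mathbb E[g^2f]+\varepsilon(g).
$$
There are at most $CL$ such terms, which proves Eqn (A.1).

For Eqn (A.2), take $z=\mathbb Ev$. Lemma B.3(ii) and Eqn (B.2) give
$$
\mathbb E[(g-z)^2f]\le2\mathbb E[(g-v)^2f]+2\mathbb E[(v-z)^2f]\lesssim\mathcal E_f(g)+\bar f\operatorname{Var}v.
$$
For $i\notin H$, the function $F_i$ is $(k-1)$-regular with mean at least $\bar f/2$. Lemma B.2 (with $L+1$) and Lemma B.3(iii) therefore give
$$
\bar f\,\mathbb E(D_iv)^2\lesssim\mathbb E[(D_iv)^2F_i]=\mathbb E[\{(D_ig)^H\}^2f_i]\lesssim\mathbb E[(D_ig)^2f_i].
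$$
Summing over $i\notin H$ and using Eqn (B.1), we obtain $\bar f\operatorname{Var}v\lesssim\mathcal E_f(g)$. ∎

*Proof of Proposition A.1.* First let $\ell$ be affine with $\|\theta\|_2=1$. At most $\delta^{-2}$ coordinates have $|\theta_i|>\delta$, and each satisfies $\theta_i^2P(R_i)\le4\mathbb E[\ell^2\mathbf 1_R]$.

Let $s^2\le1$ be the sum of the remaining $\theta_i^2$. If $s>0$, the Berry–Esseen theorem, applied conditionally on the large coordinates, gives $P(|\ell|\le\delta)\le C\delta/s$. By Markov's inequality, $s^2P(R)\le C\delta+\delta^{-2}\mathbb E[\ell^2\mathbf 1_R]$. Since $R_i\subseteq R$, homogeneity gives, for every affine $\ell$,
$$
\sum_i\theta_i^2P(R_i)\le C\delta^{-2}\mathbb E[\ell^2\mathbf 1_R]+C\delta\|\theta\|_2^2.
$$
Apply this to $\ell_B$ given $X_{-B}$. Using $D_ig=\theta_i+D_ih_B$ and Eqn (B.1) for $h_B$,
$$
\sum_{i\in B}\mathbb E[(D_ig)^2\mathbf 1_{R_i}]\le C\delta^{-2}\big(\mathbb E[g^2\mathbf 1_R]+\mathbb Eh_B^2\big)+C\delta W_B.
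$$
Average over $B$ with $t=\delta^3/2$, use Eqn (B.4), and divide by $t$. Replacing $\delta$ by $\delta/C$ completes the proof. ∎

### B.3 Proof of Theorem 1

We may assume that $f$ is increasing.

**Step 1: From cubes to product spaces.** Let $X$ have arbitrary independent coordinates, and let $X'$ be an independent copy. Put $X_i^0=\min(X_i,X_i')$ and $X_i^1=\max(X_i,X_i')$. For an independent uniform $\sigma\in\{0,1\}^p$, let $X^\sigma=(X_i^{\sigma_i})_i$. Then $(X^\sigma,X^{1-\sigma})$ has the same law as $(X,X')$.

Given $(X^0,X^1)$, the function $\sigma\mapsto g(X^\sigma)$ has degree at most $k$, and $\sigma\mapsto f(X^\sigma)$ is increasing. The average of $\mathcal E_f(g)$ over these random cubes is
$$
\mathcal D_f(g)=\sum_i\mathbb E\Big[\{g(X_i^1,X_{-i})-g(X_i^0,X_{-i})\}^2f(X_i^0,X_{-i})\Big].
$$
Averaging Eqns (A.1) and (B.1), with $b=1/2$, gives
$$
\mathcal D_f(g)\lesssim\mathbb E[g^2f]+\varepsilon(g),\qquad\mathcal D_1(g)\le C\,\mathbb Eg^2.\tag{B.5}
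$$

Let $h$ be another increasing function with values in $[0,1]$. For any $x,x'$ and any real $z$,
$$
h(x)f(x')\{g(x)-g(x')\}^2\le2h(x)\{g(x)-z\}^2+2f(x')\{g(x')-z\}^2.
$$
Use this with $(x,x')=(X^\sigma,X^{1-\sigma})$, choosing $z$ on each cube by Eqn (A.2) for the weight $(h+f)/2$. Averaging gives
$$
\mathbb E\big[h(X)f(X')\{g(X)-g(X')\}^2\big]\lesssim\mathcal D_h(g)+\mathcal D_f(g)+\varepsilon(g).\tag{B.6}
$$

**Step 2: Induction on the order.** Call a pair $(f,h)$ of increasing functions into $[0,1]$ *$k$-admissible* if $h(x)>0$ implies $\mathbb Ef(x_S,X_{-S})\ge\eta$ for all $|S|\le k$. The pair $(f,\mathbf 1_{G_\eta})$ is $k$-admissible. Fixing one coordinate of both functions at the same value turns a $k$-admissible pair into a $(k-1)$-admissible pair. We claim that every $k$-admissible pair satisfies
$$
\eta^r\,\mathbb E[g^2h]\lesssim\mathbb E[g^2f]+\varepsilon(g)\qquad\text{for all }g\in\mathcal F_k.\tag{B.7}
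$$
We may assume $h\not\equiv0$, so that $\bar f\ge\eta$. This settles the case $k=0$.

First let $r=k+1$. By Eqns (B.5)–(B.6),
$$
\eta\,\mathbb E[g^2h]\le\mathbb E[h(X)f(X')g(X)^2]\lesssim\mathbb E[g^2f]+\mathcal D_h(g)+\varepsilon(g).\tag{B.8}
$$
Fix a coordinate $i$ and two of its values $s\le t$. The function $g(t,\cdot)-g(s,\cdot)$ belongs to $\mathcal F_{k-1}$, and the pair $(f(s,\cdot),h(s,\cdot))$ is $(k-1)$-admissible. Apply the induction hypothesis, average over $(s,t)=(X_i^0,X_i^1)$, and sum over $i$:
$$
\eta^k\mathcal D_h(g)\lesssim\mathcal D_f(g)+e^{-L/2}\mathcal D_1(g)\lesssim\mathbb E[g^2f]+\varepsilon(g).
$$
Multiplying Eqn (B.8) by $\eta^k$ proves the claim.

Now let the covariates be balanced binary and $r=1$. We work on the original cube. Apply the induction hypothesis to $(D_ig,f_i,h_i)$ and sum over $i$. By Eqns (B.1) and (A.1),
$$
\eta\,\mathcal E_h(g)\lesssim\mathcal E_f(g)+\varepsilon(g)\lesssim\mathbb E[g^2f]+\varepsilon(g).
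$$
Eqn (A.2) for the weight $(\eta h+f)/2$ then provides $z$ with
$$
\mathbb E[(g-z)^2(\eta h+f)]\lesssim\mathbb E[g^2f]+\varepsilon(g).
$$
Moreover, $\eta z^2\le\bar fz^2\le2\mathbb E[g^2f]+2\mathbb E[(g-z)^2f]$. Since $\eta\mathbb E[g^2h]\le2\eta\mathbb E[(g-z)^2h]+2\eta z^2$, Eqn (B.7) follows.

**Step 3: Choice of $L$.** The coefficient of $\mathbb Eg^2$ in Eqn (B.7) is $CL^Ce^{-L/2}$. It is at most $\delta$ when $L$ is a sufficiently large constant multiple of $\log(1/\delta)$. ∎

### B.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Write $q_S(x)=\mathbb Ef(x_S,X_{-S})$.

(a) Let $\delta\to0$ and then $\eta\to0$ in Theorem 1. For the converse, take $g=\sum_{|S|\le k}\mathbf 1\{q_S=0\}$, and note that $\mathbb E[f\mathbf 1\{q_S=0\}]=0$ for each $S$.

(b) We have $P(G_\eta)=1$, so taking $\delta=\eta^r/8$ gives the upper bound. For any $\eta'>\eta$, some $S$ with $|S|\le k$ has $P(q_S<\eta')>0$. Then $g=\mathbf 1\{q_S<\eta'\}$ satisfies $\mathbb E[g^2f]\le\eta'\,\mathbb Eg^2$, which gives the lower bound. ∎

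*Proof of Proposition 1.* In (a) and (b), take $g=\prod_{j=1}^k(N-j)\in\mathcal F_k$, with $N$ as specified.

(a) Let $N$ be the sum of $k+1$ independent Bernoulli$(\eta)$ covariates, and let $f=\mathbf 1\{N\ge1\}$. The overlap is $\eta$. We have $\mathbb E[g^2f]=(k!)^2\eta^{k+1}$ and $\mathbb Eg^2\ge(k!)^2(1-\eta)^{k+1}$.

(b) Let $N$ count the zeros among $p$ fair bits, and let $f=\mathbf 1\{N\le k\}$. Then $\eta=2^{k-p}$ and $\mathbb E[g^2f]=(k!)^22^{-p}$, while $\mathbb Eg^2\sim(p/2)^{2k}$ as $p\to\infty$.

(c) With the same $N$ and $p=2k$, take $f=\mathbf 1\{N=k\}$ and $g=N-k$.

(d) Let $U$ be uniform on $\{1/4,3/4\}$, and let the covariates be independent Bernoulli$(U)$ given $U$. Let $\bar X$ be their average, $f=\mathbf 1\{\bar X>1/2\}$ and $g=\bar X-3/4$. As $p\to\infty$, we have $\eta\to1/(1+3^k)$, $\mathbb E[g^2f]\to0$ and $\mathbb Eg^2\to1/8$. ∎

### B.5 Proof of Theorem 2

Let $X^{(i)}$ be $X$ with coordinate $i$ redrawn from its conditional law given $X_{-i}$. Define
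$$
\mathcal J_R(g)=\sum_i\mathbb E\big[\{g(X)-g(X^{(i)})\}^2\mathbf 1\{X,X^{(i)}\in R\}\big].
$$
Put $\Gamma(\delta)=C\delta^{-5}$ in general, and $\Gamma(\delta)=C\log^C(1/\delta)$ for monotone $R$.

For a product measure, average Proposition A.1 or Eqn (A.1) over the random cubes of Appendix B.3. This bounds $\mathcal J_R(g)$ by $\Gamma(\delta)\mathbb E[g^2\mathbf 1_R]+\delta\mathbb Eg^2$ for $\delta\le1/8$. Under Assumption 1, apply this bound to each group, conditionally on the coordinates outside it. Summing over the groups gives
$$
\mathcal J_R(g)\le\chi\big\{\Gamma(\delta)\mathbb E[g^2\mathbf 1_R]+\delta\,\mathbb Eg^2\big\}.\tag{B.9}
$$

We induct on $k$, starting from $\Lambda_0=1/P(R)\le1/\beta$. Let $\Lambda'\ge1$ be the bound at order $k-1$ for box overlap at least $\beta/\kappa^2$.

Fix a coordinate $i$ and two of its values $s,t$. Let $R_{s,t}=\{z:(s,z),(t,z)\in R\}$, which is monotone if $R$ is. The law $P_s$ of $X_{-i}$ given $X_i=s$ satisfies Assumption 1 at order $k-1$. Its density relative to the marginal law of $X_{-i}$ is at least $\kappa^{-2}$, so $\beta_{k-1}(R_{s,t})\ge\beta/\kappa^2$ under $P_s$. Hence $v=g(t,\cdot)-g(s,\cdot)\in\mathcal F_{k-1}$ satisfies
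$$
\int v^2\,dP_s\le\Lambda'\int_{R_{s,t}}v^2\,dP_s.
$$
The law of $(X_i,X_{-i},X_i^{(i)})$ is $P(X_i\in ds)\,P_s(dz)\,q_i(t\mid z)\,Q_i(dt)$, where the conditional density $q_i$ lies in $[1/\kappa,\kappa]$. Integrating and summing over $i$ gives $\mathcal J_{\mathcal X}(g)\le\kappa^2\Lambda'\mathcal J_R(g)$.

Assumption 1 also gives $\operatorname{Var}g\le(\rho/2)\mathcal J_{\mathcal X}(g)$. Using $P(R)\ge\beta$ and Eqn (B.9), we find, for a constant $C_1\ge1$,
$$
\beta\,\mathbb Eg^2\le2\mathbb E[g^2\mathbf 1_R]+3\operatorname{Var}g\le C_1\Lambda'\big\{\Gamma(\delta)\mathbb E[g^2\mathbf 1_R]+\delta\,\mathbb Eg^2\big\}.
$$
Take $\delta=\beta/(8C_1\Lambda')$. This gives $\Lambda_k\le C(\Lambda'/\beta)^6$ in general, and $\Lambda_k\le C(\Lambda'/\beta)\log^C(e\Lambda'/\beta)$ for monotone $R$. Both claims follow. ∎

### B.6 Proofs of Theorems 3 and 4

*Proof of Eqn (2).* Fix an action $a$. For $\phi\in L^2(P)$ vanishing outside $T_a$, put $\Psi(\phi)=\mathbb E[\phi(X)m(a,X)]$.

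**Weights.** Equip the $L^2(P)$ closure of $\mathcal F_k$ with the equivalent inner product
$$
\langle g,v\rangle=\mathbb E\big[gv\{\Lambda\tilde\pi(X,a)+n^{-1}\}\big].
$$
By Eqn (1), the functional $g\mapsto\mathbb E[\phi g]$ has norm at most $\|\phi\|_2$. Let $v$ be its Riesz representer, so that $\langle v,v\rangle\le\|\phi\|_2^2$. The observable variable $Z=\Lambda v(X)\mathbf 1\{A=a\}Y$ satisfies
$$
\mathbb EZ^2\le\Lambda\|\phi\|_2^2,\qquad|\mathbb EZ-\Psi(\phi)|=n^{-1}\big|\mathbb E[v(X)m(a,X)]\big|\le n^{-1/2}\|\phi\|_2.
$$

Let $t\ge1$. The median-of-means estimator with $\lceil8t\rceil\le n$ blocks estimates $\mathbb EZ$ within $C\sqrt{t\,\mathbb EZ^2/n}$, with probability at least $1-e^{-t}$ (Lugosi and Mendelson, 2019). If $\lceil8t\rceil>n$, we use the estimate zero, whose error for $\Psi(\phi)$ is at most $\|\phi\|_2$. In either case we estimate $\Psi(\phi)$ within $C\|\phi\|_2\sqrt{\Lambda t/n}$, with probability at least $1-e^{-t}$.

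**Uniformity.** We chain these estimates, as in Bartl and Mendelson (2025). The class $\Phi=\{\pi(\cdot,a)\mathbf 1_{T_a}:\pi\in\Pi\}$ has VC dimension at most $d$. It therefore contains $2^{-j}$-nets in $L^2(P)$ of size at most $e^{Cd(j+1)}$ (Haussler, 1995).

For $\phi\in\Phi$, let $\phi_j$ be a nearest net point, for $0\le j\le J=\lceil\log_2n\rceil$, and let $\phi_{-1}=0$. Each increment $\phi_j-\phi_{j-1}$ has norm at most $3\cdot2^{-j}$, and there are at most $e^{Cd(j+1)}$ increments at level $j$. Estimate $\Psi$ at each of them with $t_j=C'd(j+1)+\log(K/\alpha)$. For large enough $C'$, all these estimates succeed with probability at least $1-\alpha/K$.

Estimate $\Psi(\phi)$ by summing along its chain. On this event, the error for every $\phi\in\Phi$ is at most
$$
2^{-J}+C\sum_{j=0}^J2^{-j}\sqrt{\Lambda t_j/n}\le C_0\sqrt{\Lambda\{d+\log(K/\alpha)\}/n}.
$$
Define $\hat V(\pi)$ by multiplying these estimates by $u(a)$, summing over actions, and adding the known expected cost. A union bound over the actions gives Eqn (2). ∎

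*Proof of Theorem 3.* We have $0\le V(\pi)-V_T(\pi)\le\bar uP(X\notin T_{\pi(X)})$ and $V_T(\tilde\pi)=V(\tilde\pi)$. Work on the event in Eqn (2). If $\pi'$ is adopted, then
$$
V(\pi')\ge\hat V(\pi')-\Delta_n>\hat V(\tilde\pi)+\Delta_n\ge V(\tilde\pi).
$$
Whether or not it is adopted, every $\pi\in\Pi$ satisfies
$$
V(\hat\pi)\ge\hat V(\hat\pi)-\Delta_n\ge\hat V(\pi')-3\Delta_n\ge V_T(\pi)-5\Delta_n.\qquad∎
$$

*Proof of Theorem 4.* For the upper bound, use Theorem 3 with $T_a=\mathcal X$, $\alpha=1/(2n)$ and $\Lambda$ from Corollary 1(b). Regret is at most one on the failure event.

For the lower bound, choose an action $a$ and an event $E=\{X_S=x_S\}$, with $|S|\le k$, such that $P(A=a\mid E)=\eta$. Let $\gamma=\min\{1,(n\eta)^{-1/2}\}/8$. Consider two Bernoulli outcome models with $m(a,\cdot)=1/2\pm\gamma\mathbf 1_E$, and with mean $1/2$ under the other action. Both belong to $\mathcal F_k$.

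A constant policy is optimal in each model, and the two regrets of any policy sum to $\gamma P(E)\ge\gamma b^k$. The relative entropy between the two sample distributions is at most $16n\gamma^2\eta\le1/4$, so their total variation distance is less than $1/2$. The two expected regrets of any procedure therefore sum to at least $\gamma b^k/2$. ∎
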